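\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\Omega}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\TV}[1]{\left\Vert#1\right\Vert_{\mathrm{TV}}}
\newcommand{\Dnorm}{\Vert\Delta_n\Vert_\infty}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of the Strong Law of Large Numbers\\
for Strongly Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample strong law of
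large numbers of Kontorovich and Brockwell for $\eta$-mixing processes.
The martingale differences of an empirical frequency can be bounded
straight from the definition of the mixing coefficients, so no
linear programming inequality, maximal coupling or discretization is
needed. The rate constant is unchanged, and the assumptions on the state
space are weaker. We also make explicit the growth condition under which
the bound gives almost-sure convergence.
\end{abstract}

\section{Introduction}

A strong law of large numbers guarantees that observed frequencies settle
down to probabilities. In statistical work one also wants to know how
large a sample this takes. For independent observations the answer is the
inequality of \citet{hoeffding63}. For dependent ones, strong laws under
mixing conditions go back at least to \citet{blum63}, and explicit
exponential bounds were developed by \citet{marton96} and
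\citet{samson00}, among others. The main result of
\citet[Theorem 4.1]{kb08} is a law of this explicit kind. It requires
neither stationarity nor the Markov property, and the dependence enters
its rate through one number, the norm $\Dnorm$ of the $\eta$-mixing matrix.

The proofs known to us obtain this law from a concentration inequality
for all functions that are Lipschitz in the Hamming metric. Each needs an
auxiliary theorem to compare the expectations of such a function under two
conditional laws. In the original proof this is a linear programming
inequality, called $\Psi$-dominance. It was established for discrete
spaces by \citet{kr08}, given a shorter inductive proof by \citet{k06},
and carried over to $\R$ by approximation in \citet{kb08}. The shortest
route in the literature, to our knowledge, is the coupling method of
\citet{chazottes07}; see \citet[Proposition 2.6 and Theorem 2.9]{paulin15}
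and \citet{kr17} for general versions. There the auxiliary theorem is the
existence of the maximal coupling of \citet{goldstein79}, which is optimal
for all tails of two sequences simultaneously. One telescopes the
function along this coupling and then applies the inequality of
\citet{azuma67}.

We show that the strong law needs no such auxiliary theorem. A frequency
is a sum of indicators, and each mixing coefficient bounds, by definition,
the effect of one observation on the conditional expectation of one
indicator. Adding these bounds controls the martingale difference. What
remains is the usual exponential estimate, which we write out, so that the
finite-sample bound rests only on the inequalities of Jensen and Markov.

Neither the inequality nor the tools are new. Expanding the martingale
differences of a sum term by term is a classical device that goes back to
\citet{gordin69}; for Hoeffding-type bounds on mixing sums see
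\citet[Chapter 2]{rio17}. The exponential estimate is that of Hoeffding
and Azuma, in a symmetrized form also used by \citet{k14}. Our contribution
is to show that these tools alone give the theorem with its exact constant.
One qualification is necessary. The finite-sample bound holds with no
condition on $\Dnorm$, but the almost-sure convergence asserted with it in
\citet{kb08} can fail if $\Dnorm$ grows too fast
(Remark~\ref{rem:growth}). We prove convergence whenever the bound is
summable, which is what the original Borel--Cantelli argument requires.

Section~\ref{sec:notation} defines the mixing coefficients.
Section~\ref{sec:conc} contains the concentration argument, and
Section~\ref{sec:slln} deduces the strong law. The Appendix, which the
strong law does not use, recovers $\Psi$-dominance and the bound for
general Lipschitz functions from one elementary decomposition.

\section{Notation and Definitions}
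\label{sec:notation}

Let $X_1,X_2,\ldots$ take values in a measurable space $(\X,\calF)$.
We write $X_{i:j}=(X_i,\ldots,X_j)$ and denote concatenation by
juxtaposition. Our only standing assumption is that there are probability
kernels $q_i(\cdot\mid y)$, $y\in\X^{i-1}$, giving the law of $X_i$
conditional on $X_{1:i-1}=y$. These exist for every process on a standard
Borel space, and in the setting of \citet{kb08}
(Remark~\ref{rem:setting}).

Fix $n$. For $0\le i\le n$ and $x\in\X^i$, let $\P_x$ and $\E_x$ refer to
the sequence $X_{1:n}$ that begins with $x$ and continues according to
$q_{i+1},\ldots,q_n$. For $1\le i<j\le n$, $y\in\X^{i-1}$ and
$w,w'\in\X$, put
\[
\eta_{ij}(y,w,w')
=\TV{\P_{yw}(X_{j:n}\in\cdot\,)-\P_{yw'}(X_{j:n}\in\cdot\,)},
\]
where $\TV{P-Q}=\sup_B\abs{P(B)-Q(B)}$. Let $Y=X_{1:i-1}$ and, given $Y$,
let $W,W'$ be independent draws from $q_i(\cdot\mid Y)$. The mixing
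coefficient $\bar\eta_{ij}$ is the least constant that bounds
$\eta_{ij}(Y,W,W')$ almost surely. The upper-triangular matrix $\Delta_n$
has ones on its diagonal and the $\bar\eta_{ij}$ above it, so that
\[
\Dnorm=\max_{1\le i\le n}\Bigl(1+\sum_{j=i+1}^n\bar\eta_{ij}\Bigr).
\]

\begin{rem}
\label{rem:setting}
\citet{kb08} assume that each $X_{1:i}$ has a density $p_i$ with respect
to a product measure $\mu^i$, with $\mu$ implicitly $\sigma$-finite. In
that case take $q_i(dw\mid y)$ proportional to $p_i(yw)\mu(dw)$, or equal
to the law of $X_1$ where this cannot be normalized. They define
$\bar\eta_{ij}$ as an essential supremum with respect to $\mu^{i+1}$.
The law of $(Y,W,W')$ is absolutely continuous with respect to
$\mu^{i+1}$ and is carried by $\{p_i(yw)p_i(yw')>0\}$. Hence our
coefficients are at most theirs, however one conditions on null events,
and our bounds imply theirs.

The same holds for the variant in their Remark 2.1, which takes limits
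along strictly positive densities $p^{(k)}\to p_n$ in $L_1(\mu^n)$. Along
a subsequence, $p^{(k)}(x\,\cdot)\to p_n(x\,\cdot)$ in $L_1(\mu^{n-i})$
for almost every $x\in\X^i$. The conditional laws therefore converge in
total variation at almost every $x$ with $p_i(x)>0$, and upper bounds on
$\eta_{ij}$ pass to the limit.
\end{rem}

\section{Concentration via Martingale Differences}
\label{sec:conc}

\begin{thm}
\label{thm:conc}
Let $A\in\calF$, $S=\sum_{j=1}^n\pred{X_j\in A}$ and $D=\Dnorm$. Then for
all $s>0$,
\[
\P\{\abs{S-\E S}>s\}\le 2\exp\left(-\frac{s^2}{2nD^2}\right).
\]
\end{thm}

\begin{proof}
Put $M(x)=\E_xS$ and $V_i=M(X_{1:i})-M(X_{1:i-1})$, so that
$S-\E S=V_1+\cdots+V_n$. Fix $i$. For $y\in\X^{i-1}$ and $w,w'\in\X$,
linearity gives
\[
M(yw)-M(yw')=\sum_{j=1}^n\bigl[\P_{yw}(X_j\in A)-\P_{yw'}(X_j\in A)\bigr].
\]
The terms with $j<i$ vanish, and the term $j=i$ is at most $1$ in absolute
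value. For $j>i$, the event $\{X_j\in A\}$ is determined by $X_{j:n}$, so
the $j$th term is at most $\eta_{ij}(y,w,w')$ in absolute value. Thus
\begin{equation}
\label{eq:key}
\abs{M(yw)-M(yw')}\le 1+\sum_{j=i+1}^n\eta_{ij}(y,w,w').
\end{equation}

With $Y,W,W'$ as in Section~\ref{sec:notation}, let $Z=M(YW)-M(YW')$.
By \eqref{eq:key}, $\abs{Z}\le D$ almost surely. Given $Y$, the variable
$Z$ is symmetric, and averaging it over $W'$ yields $M(YW)-M(Y)$, which has
the conditional law of $V_i$. Jensen's inequality and
$\cosh u\le e^{u^2/2}$ now give, for all $\lambda\in\R$,
\begin{equation}
\label{eq:mgf}
\E[e^{\lambda V_i}\mid X_{1:i-1}]
\le\E[e^{\lambda Z}\mid Y]
=\E[\cosh(\lambda Z)\mid Y]
\le e^{\lambda^2D^2/2}.
\end{equation}
Applying this for $i=n,\ldots,1$ gives
$\E e^{\lambda(S-\E S)}\le e^{n\lambda^2D^2/2}$. Markov's inequality with
$\lambda=\pm s/(nD^2)$ bounds the two tails.
\end{proof}

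\begin{rem}
The lemma of \citet{hoeffding63} states that
$\E e^{\lambda V}\le e^{\lambda^2D^2/8}$ for a centered variable $V$
confined to an interval of length $D$. Since $\abs{Z}\le D$, it applies to
$V_i$ given $X_{1:i-1}$. Using it in place of \eqref{eq:mgf} improves the
bound to $2\exp(-2s^2/(nD^2))$, the constant of the coupling method. Note
also that the proof compares only the conditional laws of the single
variables $X_j$. It therefore remains valid with the smaller coefficients
obtained by writing $X_j$ for $X_{j:n}$ in the definition of $\eta_{ij}$.
\end{rem}

\section{The Strong Law of Large Numbers}
\label{sec:slln}

The theorem of \citet{kb08} follows at once, without their hypotheses of
$\Psi$-dominance and absolute continuity.

\begin{thm}
\label{thm:lln}
Let $\hat P_n(A)=\frac1n\sum_{i=1}^n\pred{X_i\in A}$, and suppose that
$\Vert\E\hat P_n-\nu\Vert_{\mathrm{TV}}\to0$ for a probability measure
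$\nu$. For $\eps>0$, choose $n_0(\eps)$ so that this distance is below
$\eps$ when $n>n_0(\eps)$. Then for all $A\in\calF$, $t>0$ and
$n>n_0(\eps)$,
\begin{equation}
\label{eq:main}
\P\bigl\{|\hat P_n(A)-\nu(A)|>t+\eps\bigr\}
\le 2\exp\left(-\frac{nt^2}{2\Dnorm^2}\right).
\end{equation}
If the right-hand side is summable in $n$ for each $t>0$, then
$\hat P_n(A)\to\nu(A)$ almost surely. This is so when $\Dnorm$ is bounded,
and more generally when $\Dnorm^2=o(n/\log n)$.
\end{thm}

\begin{proof}
For $n>n_0(\eps)$ we have $|\E\hat P_n(A)-\nu(A)|<\eps$, so the event in
\eqref{eq:main} implies $\abs{S-\E S}>nt$. Apply Theorem~\ref{thm:conc}
with $s=nt$. If the bounds are summable, the Borel--Cantelli lemma with
$t=\eps=1/k$, $k=1,2,\ldots$, gives almost-sure convergence. If
$\Dnorm^2=o(n/\log n)$, the bounds are eventually below $n^{-2}$.
\end{proof}

\begin{cor}
Let $\X$ be a separable metric space with Borel $\sigma$-algebra $\calF$.
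Under the hypotheses of Theorem~\ref{thm:lln}, including summability,
$\hat P_n$ converges weakly to $\nu$ almost surely.
\end{cor}

\begin{proof}
Fix a countable base. Almost surely, $\hat P_n(U)\to\nu(U)$ for every
finite union $U$ of its members. Any open set $G$ is an increasing union
of such sets, so $\liminf_n\hat P_n(G)\ge\nu(G)$. This is the portmanteau
criterion for weak convergence.
\end{proof}

\begin{rem}
\label{rem:growth}
The statement in \citet{kb08} places no explicit condition on the growth
of $\Dnorm$, but almost-sure convergence requires one. Take $\X=\{0,1\}$
with counting measure, let $X_1$ be a fair coin, and set $X_i=X_1$ for all
$i$. Their hypotheses hold with $\nu$ uniform, yet $\hat P_n(\{1\})=X_1$
does not tend to $1/2$. Here $\Dnorm=n$, so \eqref{eq:main} is true but
uninformative.
\end{rem}

\appendix
\section{Extending the bound to Lipschitz functions}

The original proof also yields $\Psi$-dominance of $\R^n$ and a martingale
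bound for general Lipschitz functions
\citep[Theorems 3.4 and 3.6]{kb08}. For the Hamming metric, both follow by
writing a Lipschitz function as a sum. Throughout, $\mu$ is a nonzero
$\sigma$-finite measure on $\X$, and a function is called $1$-Lipschitz if
it is measurable and changing one coordinate changes its value by at
most~$1$.

\begin{lem}
\label{lem:decomp}
If $f:\X^m\to[0,m]$ is $1$-Lipschitz, there are measurable functions
$h_j:\X^{m-j+1}\to[0,1]$ such that $f(x)=\sum_{j=1}^m h_j(x_{j:m})$ for
$\mu^m$-almost every $x$.
\end{lem}

\begin{proof}
For $m=1$ take $h_1=f$. For $m>1$ and $z\in\X^{m-1}$, let
\[
g(z)=\min\Bigl\{m-1,\ \essinf_{w}f(wz)\Bigr\},
\]
the essential infimum being taken with respect to $\mu$. It is below $a$
exactly when $\mu\{w:f(wz)<a\}>0$, so $g$ is measurable by Fubini's
theorem. The function $g$ has values in $[0,m-1]$, and it is $1$-Lipschitz
because every $f(w\,\cdot)$ is. We have $f(wz)-g(z)\le1$ everywhere, since
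$f\le m$ and $f(wz)\le f(w'z)+1$ for all $w'$. We have $f(wz)-g(z)\ge0$
almost everywhere, again by Fubini's theorem. Take
$h_1(wz)=(f(wz)-g(z))_+$ and apply the induction hypothesis to $g$.
\end{proof}

\begin{rem}
\citet[Lemma 1]{havet19} use a similar telescoping sum for Markov chains,
freezing the initial coordinates at a reference point. Their summands lie
in $[-1,1]$, which costs a factor of $2$; they note that a maximal coupling
removes it. Taking infima removes it directly.
\end{rem}

\begin{cor}[$\Psi$-dominance]
Let $\pi$ denote integration over the first coordinate with respect to
$\mu$. For $f$ as in Lemma~\ref{lem:decomp} and $k\in L_1(\mu^m)$,
\[
\int kf\,d\mu^m\le\Psi_m(k):=\sum_{j=1}^m\int(\pi^{j-1}k)_+\,d\mu^{m-j+1}.
\]
\end{cor}

\begin{proof}
The left-hand side equals $\sum_j\int(\pi^{j-1}k)\,h_j\,d\mu^{m-j+1}$, and
$0\le h_j\le1$.
\end{proof}

\begin{thm}
Suppose that $q_i(\cdot\mid y)\ll\mu$ for all $i$ and $y$, as in
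Remark~\ref{rem:setting}, and let $S=f(X_{1:n})$ with $f$ $1$-Lipschitz.
Then the martingale differences of $S$ satisfy $\abs{V_i}\le\Dnorm$ almost
surely, and the bound of Theorem~\ref{thm:conc} holds for $S$.
\end{thm}

\begin{proof}
We first check \eqref{eq:key} for $M(x)=\E_xS$. It is immediate for $i=n$,
so let $i<n$. Fix $y,w,w'$ and put $u(z)=f(yw'z)$ for $z\in\X^{n-i}$. Since
$\abs{f(ywz)-u(z)}\le1$,
\[
\abs{M(yw)-M(yw')}\le1+\abs{\E_{yw}u(X_{i+1:n})-\E_{yw'}u(X_{i+1:n})}.
\]
The function $u-\inf u$ is $1$-Lipschitz with values in $[0,n-i]$. By
Lemma~\ref{lem:decomp} and absolute continuity,
$u(X_{i+1:n})=\inf u+\sum_{j>i}h_j(X_{j:n})$ almost surely under both
$\P_{yw}$ and $\P_{yw'}$, with $0\le h_j\le1$. The two expectations of
$h_j(X_{j:n})$ differ by at most $\eta_{ij}(y,w,w')$, which proves
\eqref{eq:key}. The rest of the proof of Theorem~\ref{thm:conc} applies
unchanged, and averaging $\abs{Z}\le\Dnorm$ over $W'$ gives the bound
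on $V_i$.
\end{proof}

\end{document}
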